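# Maximum Margin Planning from Single Trajectories: Optimal Total Loss in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratliff, Bagnell and Zinkevich bound the planning loss of online Maximum Margin Planning after $n$ rounds by order $\sqrt{n\log n}$. Recent work on inverse optimization lowers this to the optimal $O(\sqrt d)$ for $d$ features. Both results need the teacher's exact expected feature counts, which a demonstration in a stochastic MDP does not reveal. We give a polynomial-time learner that sees one sampled trajectory per round and still has expected total loss $O(\sqrt d)$. With the features of a path normalized, the bound is independent of the number of rounds, the horizon and the size of the MDPs, which may be chosen adversarially. It is optimal up to a constant. The guarantee extends to arbitrary imperfect teachers and to any convex set of weights, with $\sqrt d$ replaced by the Gaussian width up to logarithmic factors.

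## 1. Introduction

A learner that imitates a planner tries to find costs under which its own plans resemble those of a teacher. Maximum Margin Planning (MMP) treats this as structured prediction (Ratliff et al., 2006). Theorem 2 of that paper concerns a sequence of $n$ planning problems. If some weight vector $w^*$ prefers the teacher to every other policy by a margin equal to that policy's loss, it bounds the total planning loss by $\|w^*\|\sqrt{n(1+\ln n)}$. Algorithms for online inverse optimization now give order $\|w^*\|\sqrt d$ for all $n$, which is optimal (Sakaue, 2026a; Gupta et al., 2026).

These guarantees assume that the learner is handed the teacher's expected feature counts. Consider a vehicle driven over slippery ground. A demonstration shows one run, and says nothing about what the driver would have done had the wheels slipped differently. The features of that run are an unbiased substitute for the expected counts, but any method that uses only this substitute has loss $\Omega(\sqrt n)$, even with one feature (Section 4).

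We make three contributions. First, we construct an unbiased estimate of the teacher's feature counts whose variance is bounded by the suboptimality the learner itself perceives, with no factor of the horizon. Second, we combine it with a perturbed-leader method to obtain the optimal $O(\sqrt d)$ loss from single trajectories in polynomial time. Third, we show that the same algorithm tolerates imperfect teachers and exploits prior knowledge about the weights. For example, its loss is $O(\log^3 d)$ on the $\ell_1$ ball. Earlier work and the origins of our tools are discussed in Section 5.

## 2. Preliminaries

A planning problem is a finite MDP with known transitions. Its states lie in layers $1,\dots,H+1$, and the last layer is terminal. By adding a dummy state we may assume a single start state $x_1$. For a function $k$ on states, $Pk(x,a)$ denotes its expectation at the state following $(x,a)$.

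Each pair $(x,a)$ has features $f(x,a)\in\mathbb R^d$, which form the columns of a matrix $F$. We assume a known $R$ such that
$$\sum_h\|f(x_h,a_h)\|\le R\quad\text{along every path.}$$
If every feature vector has norm at most one, $R=H$ will do. A policy $\sigma$ has state-action frequencies $\mu^\sigma$ and expected features $\psi(\sigma)=F\mu^\sigma$. We write $V_w(x)$ for the optimal value under the reward $w^Tf$.

Round $i$ proceeds as follows.

1. The environment reveals an MDP and its features.
2. The learner chooses a weight vector, and a planner returns a policy $\sigma_i$ that is optimal for it.
3. The environment chooses a teacher policy $\pi_i$ and a loss vector $l_i\ge0$. The learner is charged $\mathcal L_i=l_i^T\mu^{\sigma_i}$.
4. The learner sees the states and actions of one trajectory drawn from $\pi_i$, and nothing else.

The environment's choices may depend on everything that precedes them. The teacher may be randomized and history-dependent. We drop the index $i$ when discussing one round. The letter $K$ denotes a universal constant that may change between occurrences, and $g$ is a standard Gaussian vector in $\mathbb R^d$.

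### 2.1. Loss Functions

The MMP hinge loss and the *shortfall* of a policy are
$$c_i(w)=\max_\sigma\big[w^T(\psi(\sigma)-\psi(\pi_i))+l_i^T\mu^\sigma\big],\qquad \Delta_w(\sigma)=V_w(x_1)-w^T\psi(\sigma).$$
The hypothesis of Ratliff et al. is that $c_i(w^*)=0$ for all $i$. The shortfall is nonnegative, and it is convex and positively homogeneous in $w$. Directly from the definitions,
$$\mathcal L_i\le c_i(w)+\Delta_w(\sigma_i)-\Delta_w(\pi_i),\qquad \Delta_w(\pi_i)\le c_i(w).\tag{1}$$
It therefore suffices to compare the two shortfalls.

### 2.2. A Smoothed Formulation

Prior knowledge is a compact convex subset $\mathcal W$ of the Euclidean unit ball $\mathbb B$, with a known bound on its Gaussian width:
$$\mathbb E\max_{w\in\mathcal W}g^Tw\le W,\qquad 1\le W\le\sqrt d,\qquad p:=\lceil\log_2(2d/W^2)\rceil .$$
Without prior knowledge we take $\mathcal W=\mathbb B$, $W=\sqrt d$ and $p=1$.

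Since shortfalls are homogeneous, two normalizations are harmless. We scale the features so that $R=1$. We also assume that $\mathcal W$ contains a ball of radius $1/(2\sqrt d)$. If it does not, we replace it by $(\mathcal W+d^{-1/2}\mathbb B)/2$, which has width at most $W$ and contains $\mathcal W/2$.

Call a continuous function $U$ on $\mathcal W$ an *objective* if $U(w)-\frac W2\|w\|^2$ is convex. For a symmetric matrix $B\succ0$ define
$$\Omega_U(z)=\max_{w\in\mathcal W}\,[z^Tw-U(w)],\qquad \Psi(U,B)=\mathbb E_g\,\Omega_U(Bg)+\frac{\operatorname{tr}B^{-p}}{pW}.$$
Our potential is $\Psi(U)=\inf_B\Psi(U,B)$. It satisfies
$$\Psi(U)\ge-U(u)\ \ (u\in\mathcal W),\qquad \Psi(U,2I)\le3W-\min U,\qquad |\Psi(U)-\Psi(U')|\le\sup|U-U'|.\tag{2}$$

By strong convexity, $\nabla\Omega_U(z)$ is the maximizer in the definition of $\Omega_U(z)$, and it is $1/W$-Lipschitz. Hence $0\preceq\nabla^2\Omega_U\preceq I/W$ almost everywhere. To a pair $(U,B)$ we attach
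$$w(g)=\nabla\Omega_U(Bg),\qquad m=\mathbb E_g\,w(g),\qquad M=\mathbb E_g\nabla^2\Omega_U(Bg).$$
Gaussian integration by parts gives $\mathbb E_g[g\,w(g)^T]=BM$.

**Lemma 1.** *Let $U,U'$ be objectives bounded in absolute value by $14i\sqrt d$, and let $\mathcal B_i=\{B: I\preceq B\preceq124\,i\,d\,I\}$. The convex function $\Psi(U,\cdot)$ attains its global minimum in $\mathcal B_i$. If $B\in\mathcal B_i$ and $\|\nabla_B\Psi(U,B)\|_F\le\delta$, then*
$$\|M-B^{-p-2}/W\|_F\le\delta,\tag{3}$$
$$\Psi(U')\ge\Psi(U,B)+\mathbb E_g\big[U(w(g))-U'(w(g))\big]-124\,i\,d^{3/2}\delta.\tag{4}$$

*Proof.* Put $E=M-B^{-p-2}/W$. Then
$$\nabla_B\Psi(U,B)=\tfrac12(MB+BM)-B^{-p-1}/W=\tfrac12(EB+BE).$$
In an eigenbasis of $B$, each entry of the gradient is the corresponding entry of $E$ times an average of two eigenvalues of $B$. This proves (3).

Since $\mathcal W$ contains a ball, $\Psi(U,B)\ge\|B\|/(4\sqrt d)-14i\sqrt d$. The trace term diverges as $B$ becomes singular, so a minimizer exists. Comparison with $\Psi(U,2I)\le17i\sqrt d$ bounds its norm by $124id$. At the minimizer $E=0$, so $M\preceq I/W$ forces $B\succeq I$.

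For (4), let $B'\in\mathcal B_i$ minimize $\Psi(U',\cdot)$. Bound $\Omega_{U'}(B'g)$ below by $w(g)^TB'g-U'(w(g))$, and bound the convex trace term below by its tangent at $B$. This gives (4) with last term $\langle\nabla_B\Psi(U,B),B'-B\rangle$, and $\|B'-B\|_F\le124\,i\,d^{3/2}$. ∎

## 3. Efficient Learning from Trajectories

We begin with the estimator. Let $x_1,a_1,\dots,x_{H+1}$ be the teacher's trajectory, let $f_h=f(x_h,a_h)$, and let $\mathcal F_h$ be the history through $a_h$. The estimator takes the learner's policy $\sigma$, an orthogonal projector $\Pi$, and a table $\tilde k$. The table assigns to each state a vector in the range of $\Pi$, and is zero on terminal states.

Let $b(x)$ be the projection of $\tilde k(x)$ onto the ball of radius 3. Set
$$S_1=b(x_1)-\Pi\psi(\sigma),\qquad S_{h+1}=S_h+\Pi f_h+Pb(x_h,a_h)-b(x_h).$$
Let $\kappa$ be the first $h$ with $\|S_h\|>1$, or $H+1$ if there is none. The estimate is
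$$v=\Pi\Big(\sum_hf_h-\psi(\sigma)\Big)-\sum_{h<\kappa}\big(b(x_{h+1})-Pb(x_h,a_h)\big).\tag{5}$$

The subtracted sum is a stopped martingale, whose purpose is to cancel the noise of the transitions. Rearranging gives $v=S_\kappa+\Pi\sum_{h\ge\kappa}f_h-b(x_\kappa)$. Also $\|S_\kappa\|\le8$, and $v=S_{H+1}$ if the threshold is never crossed. Thus, for every table,
$$\mathbb Ev=\Pi(\psi(\pi)-\psi(\sigma)),\qquad\|v\|\le12\min\{1,\max_h\|S_h\|\}.\tag{6}$$

We apply the estimator separately to groups of eigenvectors of a matrix $B\succeq I$. For $j\ge0$, let $\Pi_j$ project onto the eigenvectors of $B^p$ with eigenvalue in $[2^j,2^{j+1})$. At most $d$ of these projectors are nonzero, and sums over $j$ range over those. Define
$$\omega_j(g)=\mathbb E[w(g)\mid\Pi_jg],\qquad N_j=WB^{p+1}\Pi_j,\qquad k_j(x)=N_j\,\mathbb E_g\big[g\,V_{\omega_j(g)}(x)\big].\tag{7}$$
The vector $k_j(x)$ is a regression slope of $w\mapsto V_w(x)$ in the directions of group $j$.

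**Algorithm 1: Perturbed MMP**

> Given $\varepsilon\in(0,\frac12]$, set $\eta=c_0\varepsilon p^{-5/2}$ for a small universal constant $c_0$, and set $U_0(w)=\frac W2\|w\|^2$. In round $i$, let $\delta=\eta\varepsilon(2idH)^{-11}$.
>
> 1. Find a planner output $\sigma$ and a matrix $B\in\mathcal B_i$ such that, for the objective $U^\sigma(w)=U_{i-1}(w)+\eta\varepsilon\Delta_w(\sigma)$ and the mean $m$ attached to $(U^\sigma,B)$,
>    - **(A)** $\|\nabla_B\Psi(U^\sigma,B)\|_F\le\delta$;
>    - **(B)** $\Delta_m(\sigma)\le i^{-2}$.
> 2. Compute tables $\tilde k_j$, equal to zero when $2^j>i^2$, such that
>    - **(C)** $\|\tilde k_j(x)-k_j(x)\|\le\delta$ for all $x$ whenever $2^j\le i^2$.
> 3. Play $\sigma_i=\sigma$ and observe the teacher's trajectory.
> 4. Compute $v_{i,j}$ by (5) from $\Pi_j$ and $\tilde k_j$, and put $v_i=\sum_jv_{i,j}$.
> 5. Set $U_i(w)=U^\sigma(w)-\eta\,w^Tv_i$.

By (6), $\|v_i\|\le12\sqrt d$. So all objectives in round $i$ satisfy the bound required by Lemma 1.

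### 3.1. Guarantees in the Online Setting

**Theorem 1. Bounded loss from single trajectories.** *Fix $\rho>0$ and $w^*\in\rho\mathcal W$, both unknown to the learner. For every environment and every $n$, Algorithm 1 satisfies*
$$\mathbb E\sum_{i=1}^n\mathcal L_i\ \le\ (1+2\varepsilon)\,\mathbb E\sum_{i=1}^nc_i(w^*)+\frac{K\rho R\,W\,p^{5/2}}{\varepsilon}.\tag{8}$$
*The same inequality holds with $\Delta_{w^*}(\sigma_i)$ in place of $\mathcal L_i$ and $\Delta_{w^*}(\pi_i)$ in place of $c_i(w^*)$. A randomized implementation keeps these guarantees and runs round $i$ in expected time polynomial in $i$, $d$, $1/\varepsilon$ and the sizes of the first $i$ MDPs.*

Running time counts real arithmetic operations, Gaussian draws, symmetric eigendecompositions and Euclidean projections onto $\mathcal W$. The proof occupies Sections 3.2–3.4.

**Corollary 1. Optimal loss under the MMP hypothesis.** *There is a polynomial-time learner such that, whenever a fixed $w^*$ has $c_i(w^*)=0$ for all $i$,*
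$$\mathbb E\sum_{i=1}^n\mathcal L_i\le KR\|w^*\|\sqrt{\min\{n,d\}}\qquad\text{for all }n.$$

*Proof.* For the first $d$ rounds run the structured perceptron (Collins, 2002). Start from $w_1=0$, plan with $w_i$, and set $w_{i+1}=w_i+\sum_hf_h-\psi(\sigma_i)$. Optimality of $\sigma_i$ gives $\mathbb E\|w_{i+1}\|^2\le\mathbb E\|w_i\|^2+4R^2$. By (1), for $n\le d$ the expected loss is at most $\mathbb E\,w^{*T}w_{n+1}\le2R\|w^*\|\sqrt n$. After round $d$, start Algorithm 1 with $\mathcal W=\mathbb B$ and $\varepsilon=\frac12$. ∎

### 3.2. Variance of the Estimate

In this subsection we fix the MDP, the policies $\sigma$ and $\pi$, and an $L$-Lipschitz map $\omega:\mathbb R^d\to\mathbb B$. We also fix $q\in(1,\frac43]$, with conjugate exponent $q'\ge4$. The symbol $\mathbb E$ averages over the trajectory, which is independent of $g$. For a function $\phi$ of the weights, write
$$\|\phi\|_r=\big(\mathbb E_g|\phi(\omega(g))|^r\big)^{1/r},\qquad\Lambda(\phi)=\min\{L,\|\phi\|_q\}^q.$$
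Write $\Delta(\sigma)$ for the function $w\mapsto\Delta_w(\sigma)$, and let $\bar\Delta(\sigma)=\|\Delta(\sigma)\|_1$.

The teacher's action at step $h$ has gap
$$\gamma_h(w)=V_w(x_h)-w^Tf_h-PV_w(x_h,a_h)\ge0 .$$
Let $G=\sum_h\gamma_h$. Telescoping gives
$$D_h(w):=\mathbb E\Big[\sum_{t\ge h}\gamma_t(w)\,\Big|\,\mathcal F_h\Big]=V_w(x_h)-w^T\,\mathbb E\Big[\sum_{t\ge h}f_t\,\Big|\,\mathcal F_h\Big].\tag{9}$$
For each $w$, this is a nonnegative supermartingale with $\mathbb ED_1(w)=\Delta_w(\pi)$. The Lipschitz constant of $G$ may grow with $H$, but each $D_h$ is 2-Lipschitz. The next lemma uses $D_h$ to control $G$.

**Lemma 2.** *Let $\iota$ be a stopping time of the trajectory, and put $D_\infty=0$. Both $\mathbb E\Lambda(G)$ and $\mathbb E\Lambda(D_\iota)$ are at most $83L^{q-1}\bar\Delta(\pi)$. Also $\Lambda(\Delta(\sigma))\le83L^{q-1}\bar\Delta(\sigma)$.*

*Proof.* Put $a=\bar\Delta(\pi)$, and evaluate all functions at $\omega(g)$. The maximal inequality for nonnegative supermartingales gives
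$$\mathbb E\,\mathbb P_g\big(\max_hD_h>t\big)\le a/t.\tag{10}$$
Let $\tau$ be the first $h$ with $\mathbb P_g(\max_{t\le h}D_t>L)>\frac12$, or $\infty$ if there is none. This is a stopping time, and $\mathbb P(\tau<\infty)\le2a/L$ by (10).

Let $Y=\max_{h<\tau}D_h$, with an empty maximum equal to zero. For each trajectory, $\phi=(Y-L)_+$ is $2L$-Lipschitz in $g$ and vanishes with probability at least $\frac12$. Cauchy–Schwarz and the Gaussian Poincaré inequality $\operatorname{Var}_g\phi\le\mathbb E_g\|\nabla_g\phi\|^2$ give
$$\mathbb E_g\phi^2\le2\operatorname{Var}_g\phi\le8L^2\,\mathbb P_g(Y>L).$$
So $\mathbb E\mathbb E_g\phi^2\le8La$ by (10). Integrating (10) also gives $\mathbb E\mathbb E_g\min\{Y,L\}^2\le2La$. Therefore $\mathbb E\|Y\|_2^2\le20La$.

Next let $G'=\sum_{h<\tau}\gamma_h$. We have $G'^2\le2\sum_{h<\tau}\gamma_h\sum_{t\ge h}\gamma_t$. Conditioning the $h$th term on $\mathcal F_h$ yields $\mathbb E\mathbb E_gG'^2\le2\,\mathbb E\mathbb E_g[G'Y]$. By Cauchy–Schwarz, $\mathbb E\|G'\|_2^2\le80La$.

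On $\{\tau=\infty\}$ we have $G=G'$ and $D_\iota\le Y$. Thus both $\phi=G$ and $\phi=D_\iota$ satisfy
$$\mathbb E\min\{L^2,\|\phi\|_2^2\}\le82La,\qquad\mathbb E\|\phi\|_1\le a.$$
The inequality $t^q\le L^{q-1}t+L^{q-2}t^2$, valid for $t\ge0$, implies
$$\Lambda(\phi)\le L^{q-1}\|\phi\|_1+L^{q-2}\min\{L^2,\|\phi\|_2^2\},$$
which proves the first two claims. The argument for $D_\iota$ applies to any nonnegative supermartingale of 2-Lipschitz functions. The constant sequence $\Delta(\sigma)$ gives the last claim. ∎

**Lemma 3.** *Let $0<s\le L$ and $0\le\zeta\le1$. Let $N$ be a matrix with*
$$\|N\|\le1/s,\qquad\big\|N\,\mathbb E_g[g\,\omega(g)^T]-\Pi\big\|\le\zeta.$$
*Put $k(x)=N\,\mathbb E_g[g\,V_{\omega(g)}(x)]$, and suppose $\|\tilde k(x)-k(x)\|\le\zeta$ for all $x$. Then the estimate (5) satisfies*
$$\mathbb E\|v\|^2\le K\sqrt{q'}\,\Big(\frac Ls\Big)^{q-1}\frac{\bar\Delta(\sigma)+\bar\Delta(\pi)}{s}+KH^2\zeta^2 .$$

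*Proof.* Define the linear operator $\mathcal T\phi=N\,\mathbb E_g[g\,\phi(\omega(g))]$, and let $A=\sqrt{q'}/s$. We use three of its properties.

- It sends the function $w\mapsto w^Ty$ to a vector within $\zeta\|y\|$ of $\Pi y$.
- By Hölder's inequality and the Gaussian moment bound $(\mathbb E|g_1|^{q'})^{1/q'}\le\sqrt{q'}$, we have $\|\mathcal T\phi\|\le A\|\phi\|_q$.
- If $\phi$ is 2-Lipschitz, integration by parts gives $\|\mathcal T\phi\|\le2L/s\le AL$.

Let $e(x)$ be $k(x)$ minus its projection onto the ball of radius 3. Then $b$ is within $\zeta$ of $k-e$. Let $\iota$ be the first $h$ with $e(x_h)\ne0$, or $\infty$ if there is none.

Suppose $\iota<\infty$. Then $\iota\le H$, and (9) gives $\|\mathcal TD_\iota\|\ge\|k(x_\iota)\|-2=1+\|e(x_\iota)\|$. Since this is at least one,
$$1+\|e(x_\iota)\|\le\|\mathcal TD_\iota\|^q\le A^q\Lambda(D_\iota).$$
Put $Z=\sum_{h<\iota}\|Pe(x_h,a_h)\|$, where $h$ runs only up to $H$. Conditioning each term on $\mathcal F_h$ gives $\mathbb EZ\le\mathbb E[\|e(x_\iota)\|;\iota<\infty]$. Hence
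$$\mathbb P(\iota<\infty)+\mathbb EZ\le A^q\,\mathbb E\Lambda(D_\iota).\tag{11}$$

Now suppose $\iota=\infty$. By the recursion for $S_h$ and the first property of $\mathcal T$, the vector $S_h$ is within $5H\zeta$ of
$$\mathcal T\Delta(\sigma)-\mathcal T\sum_{t<h}\gamma_t-\sum_{t<h}Pe(x_t,a_t).$$
Because $0\le\sum_{t<h}\gamma_t\le G$, it follows that
$$\max_h\|S_h\|\le A\|\Delta(\sigma)\|_q+A\|G\|_q+Z+5H\zeta.$$

As $AL\ge1$, we have $\min\{1,A\|\phi\|_q\}^2\le A^q\Lambda(\phi)$. Also $\min\{1,Z\}^2\le Z$. So in both cases (6) gives
$$\|v\|^2\le K\big(\mathbf 1\{\iota<\infty\}+Z+A^q\Lambda(\Delta(\sigma))+A^q\Lambda(G)+H^2\zeta^2\big).$$
Take expectations and apply (11) and Lemma 2. Finally, $(q')^{q/2}\le2\sqrt{q'}$. ∎

### 3.3. The Loss Bound

**Lemma 4.** *Condition on everything preceding the draw of the trajectory in round $i$. If (A), (B) and (C) hold, then*
$$\mathbb E\Psi(U_i)\le\Psi(U_{i-1})+K\eta/i^2 .$$

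*Proof.* Write $\Omega=\Omega_{U^\sigma}$, $v=v_i$, $v_j=v_{i,j}$ and $\beta_j=2^{j/p}$. Put
$$a=\mathbb E_g\Delta_{w(g)}(\sigma),\qquad a'=\mathbb E_g\Delta_{w(g)}(\pi).$$
By (6) and (B),
$$m^T\mathbb Ev=a-a'\le i^{-2}.\tag{12}$$
Applying (4) with $U=U^\sigma$ and $U'=U_{i-1}$ gives
$$\Psi(U^\sigma,B)\le\Psi(U_{i-1})-\eta\varepsilon a+\eta/i^2 .\tag{13}$$
Let $\bar\Omega(z)=\mathbb E_g\Omega(Bg+z)$. Since $\Omega_{U_i}(z)=\Omega(z+\eta v)$,
$$\Psi(U_i)\le\Psi(U^\sigma,B)+\bar\Omega(\eta v)-\bar\Omega(0).\tag{14}$$
We have $\nabla\bar\Omega(0)=m$, so it remains to bound the second-order term in (14).

*Variance in each group.* The eigenvalues of $B$ in group $j$ lie in $[\beta_j,2\beta_j]$. Hence $\omega_j$ is $L_j$-Lipschitz and $\|N_j\|\le1/s_j$, where
$$L_j=\frac{2\beta_j}{W},\qquad s_j=\frac{2^{-j}}{4\beta_jW},\qquad 1\le\frac{L_j}{s_j}\le8^{j+1}.$$
Moreover, $N_j\,\mathbb E_g[g\,\omega_j(g)^T]=W\Pi_jB^{p+2}M$. When $2^j\le i^2$, inequality (3) places this matrix within $\zeta=8\sqrt d\,i^6\delta$ of $\Pi_j$, and $H\zeta\le1/i$.

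Shortfalls are convex in the weights. By Jensen's inequality, their means under $\omega_j$ are at most $a$ and $a'$. Lemma 3 with $q=1+1/(12p)$ now gives
$$\mathbb E\|v_j\|^2\le K\sqrt p\;W2^j\beta_j^{5/4}(a+a')+K/i^2\qquad(2^j\le i^2).\tag{15}$$

*Curvature in each group.* Fix $t\in[0,1]$ and let $y=t\eta B^{-1}v$. By (6), $\|y\|^2\le144\eta^2\sum_j\beta_j^{-2}\le K\eta^2p$. Thus $e^{6p\|y\|^2}\le2$ if $c_0$ is small enough.

For a unit vector $\xi$ in group $j$, let $X=W\xi^T\nabla^2\Omega(Bg)\xi$. Then $X\in[0,1]$, and (3) gives $\mathbb E_gX\le2^{-j}\beta_j^{-2}+W\delta$. A Gaussian change of measure and Hölder's inequality, with $\alpha=1/(12p)$, yield
$$W\xi^T\nabla^2\bar\Omega(t\eta v)\xi=\mathbb E_g\big[Xe^{y^Tg-\|y\|^2/2}\big]\le(\mathbb E_gX)^{1-\alpha}\,e^{\|y\|^2/(2\alpha)}.$$
Since $(2^j\beta_j^2)^\alpha\le\beta_j^{1/4}$, we obtain
$$\xi^T\nabla^2\bar\Omega(t\eta v)\xi\le\lambda_j:=\frac2W\Big(2^{-j}\beta_j^{-7/4}+\sqrt{W\delta}\Big).\tag{16}$$

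*Summing over groups.* Taylor's theorem and the triangle inequality for the Hessian seminorm give
$$\bar\Omega(\eta v)-\bar\Omega(0)\le\eta\,m^Tv+\tfrac12\eta^2Q^2,\qquad Q=\sum_j\sqrt{\lambda_j}\,\|v_j\|.$$
We bound $Q$ by Minkowski's inequality. For the first term of $\lambda_j$ we use (15) when $2^j\le i^2$. Everywhere else we use $\|v_j\|\le12$. The result is
$$(\mathbb EQ^2)^{1/2}\le Kp^{1/4}\sqrt{a+a'}\,\sum_j\beta_j^{-1/4}+\frac Ki+Kd\,(W\delta)^{1/4}\le Kp^{5/4}\sqrt{a+a'}+\frac Ki .$$
These constants do not depend on $c_0$. For small $c_0$ we therefore have
$$\tfrac12\eta^2\,\mathbb EQ^2\le\tfrac12\eta\varepsilon(a+a')+K\eta/i^2.$$
By (12)–(14), the expected increase of the potential is at most $K\eta/i^2$ plus
$$\eta\big[-\varepsilon a+(a-a')+\tfrac\varepsilon2(a+a')\big]=\eta\big(1-\tfrac\varepsilon2\big)(a-a')\le\eta/i^2.\qquad∎$$

*Proof of the inequalities in Theorem 1.* We allow (A)–(C) to fail in round $i$ with conditional probability at most $1/(di^2)$. Even on failure (6) holds, and by (2) the potential rises by at most $13\eta\sqrt d$. Since $\Psi(U_0)\le3W$, summing Lemma 4 gives
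$$\mathbb E\Psi(U_n)\le3W+K\eta.$$
For any fixed $u\in\mathcal W$, (2) and (6) give
$$\mathbb E\Psi(U_n)\ge-\mathbb EU_n(u)\ge-\frac W2+\eta\,\mathbb E\sum_i\big[(1-\varepsilon)\Delta_u(\sigma_i)-\Delta_u(\pi_i)\big].$$
Combining the two bounds and using $\varepsilon\le\frac12$,
$$\mathbb E\sum_i\Delta_u(\sigma_i)\le(1+2\varepsilon)\,\mathbb E\sum_i\Delta_u(\pi_i)+KW/\eta .$$
Rescaling proves the claim about shortfalls, and (1) then gives (8). ∎

### 3.4. Running Time

We show how to meet (A)–(C) with failure probability at most $1/(di^2)$. Every accuracy and failure probability below is inverse polynomial. Markov's and Chebyshev's inequalities therefore suffice for all sampling errors.

*Computing $w(g)$.* This is a strongly concave maximization over $\mathcal W$. A subgradient of $U^\sigma$ requires one planner call for each MDP seen so far. The projected subgradient method reaches any inverse-polynomial accuracy in time polynomial in the stated parameters and in $\|g\|$.

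*Condition (A).* Run projected stochastic gradient descent on $\Psi(U^\sigma,\cdot)$ over $\mathcal B_i$. As the gradient estimate use the symmetric part of $w(g)g^T$, minus $B^{-p-1}/W$. Its second moment and the diameter of $\mathcal B_i$ are polynomial. The bias from computing $w(g)$ approximately can be made inverse polynomial.

By Lemma 1, $\mathcal B_i$ contains a global minimizer. Within distance $1/(p+3)$ of $\mathcal B_i$, the gradient is $Kp$-Lipschitz. A point of $\mathcal B_i$ that violates (A) could thus be improved by $\delta^2/(Kp)$ with one gradient step. Optimizing to better than that accuracy ensures (A).

*Condition (B).* Start from any planner output $\sigma$ and repeat the following steps.

1. Find $B$ satisfying (A).
2. Estimate $m$ by a sample mean $\hat m$ with $\|\hat m-m\|\le1/(8i^2)$.
3. Let $\sigma'$ be the planner's output for $\hat m$. Stop if $\hat m^T(\psi(\sigma')-\psi(\sigma))\le1/(2i^2)$. Otherwise replace $\sigma$ by $\sigma'$.

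On stopping, (B) holds. At a replacement, $m^T(\psi(\sigma')-\psi(\sigma))\ge1/(4i^2)$, so (4) gives
$$\Psi(U^{\sigma'})\ge\Psi(U^\sigma)+\frac{3\eta\varepsilon}{16i^2}.$$
By (2), the values $\Psi(U^\sigma)$ differ from one another by at most $2\eta\varepsilon$. So there are fewer than $11i^2$ replacements unless a sampling step fails. We cut the loop off at that number.

*Condition (C).* Estimate (7) by nested sampling. For each sampled $g$, approximate $\omega_j(g)$ by resampling $(I-\Pi_j)g$, and compute all the values by dynamic programming. The map $w\mapsto V_w(x)$ is 1-Lipschitz and bounded by one on $\mathbb B$. For the groups concerned, $\|N_j\|\le4\sqrt d\,i^4$. Polynomially many samples therefore suffice. This completes the proof of Theorem 1. ∎

### 3.5. Incorporating Prior Knowledge

The $\ell_1$ ball has Gaussian width at most $\sqrt{2\ln(2d)}$. Under the MMP hypothesis, Theorem 1 therefore gives expected total loss
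$$O\big(R\|w^*\|_1\log^3(2d)\big).$$
Irrelevant features thus cost only a polylogarithmic factor. For fixed $1<r<2$, the $\ell_r$ ball has width $O(d^{1-1/r})$. The loss is then $O(R\|w^*\|_r\,d^{1-1/r}\log^{5/2}(2d))$.

## 4. Lower Bounds

The first example is the coordinate construction of Sakaue et al. (2025), written as an MMP problem. It shows that Corollary 1 is tight. The second shows that sampled feature counts alone cannot give bounded loss.

**Proposition 1.** *The following lower bounds hold on instances with $c_i(w^*)=0$ for all $i$.*

*(a) For every learner and every $r\ge1$, there is an instance with $\|w^*\|_r=1$ and expected loss at least $R\min\{n,d\}^{1-1/r}$. This holds even if $\pi_i$ and $l_i$ are revealed after each round.*

*(b) For every learner that uses each trajectory only through $\sum_hf_h$, there is an instance with $d=R=\|w^*\|=1$ and expected loss at least $\sqrt n/8$.*

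*Proof.* (a) Let $k=\min\{n,d\}$. Give the first $k$ coordinates of $w^*$ magnitude $k^{-1/r}$ and independent uniform signs, and set the others to zero. Round $i\le k$ offers two actions, whose features are $\pm R$ times the $i$th basis vector. The teacher takes the better one, and the other has loss $2Rk^{-1/r}$. Later rounds have zero loss. The learner errs with probability $\frac12$ in each of the first $k$ rounds.

(b) Draw $w^*$ uniformly from $\{\pm1\}$ and put $\theta=1/(4\sqrt n)$. In each round, action $a\in\{\pm1\}$ leads to a state whose only action has feature $\pm1$, with mean $a\theta$. The teacher takes $a=w^*$, and the other action has loss $2\theta$. The two possible laws of the $n$ feature counts have relative entropy at most $4n\theta^2=\frac14$. By Pinsker's inequality, the learner errs with probability at least $\frac14$ in every round. ∎

Part (a) also shows that the factor $R$ is necessary, since the feature can be spread along a path of unit-norm steps. The bound of Ratliff et al. should accordingly be read with path features normalized.

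## 5. Related and Future Work

The closest line of work is online inverse linear optimization, in which the teacher's feature vector is observed exactly. Bärmann et al. (2017) obtained $O(\sqrt n)$ regret. Besbes et al. (2021), Gollapudi et al. (2021) and Sakaue et al. (2025) obtained bounds logarithmic in $n$, and Cai et al. (2026) gave an efficient $O(d)$ bound. Sakaue (2026a) reached the optimal $O(\sqrt d)$. Gupta et al. (2026) attained it in polynomial time, and Zhou (2026) with quadratic overhead per round.

Sakaue (2026b) treats imperfect teachers and general weight sets with exact feedback. That result needs no parameter $\varepsilon$, and on the simplex it has a smaller logarithmic factor than ours. We do not improve these rates when feedback is exact. Our contribution is to keep the optimal Euclidean rate, and the width-based rates up to logarithms, when only a trajectory is seen. By Proposition 1(b), feeding sampled feature counts to the algorithms above cannot achieve this.

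A second line of work learns from sampled demonstrations. Abbeel and Ng (2004) match empirical feature counts, which gives square-root rates. Faster rates are known for finite policy classes (Foster et al., 2024), finite reward classes (Joshi et al., 2025) and regularized inverse reinforcement learning (Schlaginhaufen & Kamgarpour, 2026). We know of no published $O(\sqrt d)$ bound, uniform in $n$, for sampled trajectories in adversarially chosen stochastic MDPs.

Several of our tools are borrowed. Perturbing the leader follows Kalai and Vempala (2005), and we use the smoothing analysis of Abernethy et al. (2014). Abernethy et al. (2019) connect its stability to small-loss bounds. Choosing a matrix by a trace criterion recalls AdaGrad (Duchi et al., 2011), and Cai et al. used a negative trace power to remove the dependence on $n$. Paying for curvature with a fraction of the learner's own loss appears in Gupta et al. and in Sakaue (2026b). Sakaue (2026a) sums over geometric scales, crediting Dewasurendra for the idea.

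The martingale in (5) is the control variate of doubly robust policy evaluation (Jiang & Li, 2016), and (7) adapts Gaussian gradient estimation (Nesterov & Spokoiny, 2017). The step from $Y$ to $G'$ in Lemma 2 is a classical energy inequality (Garsia, 1973). Foster et al. also use stopping times to avoid horizon factors.

Our bounds hold in expectation, and they require known transitions and a bound on the features of every path. The running time is a polynomial of high degree, and the learner stores all past MDPs. It remains open whether the same guarantee is possible with one planner call per round, and whether the factor $p^{5/2}$ can be reduced for non-Euclidean weight sets.
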